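# A Narrow Window of Length-Scales for the Bayesian Solution of Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic solver of Chkrebtii, Campbell, Girolami and Calderhead treats each evaluation of the vector field as an observation whose error variance equals its current predictive variance. We ask which prior length-scales $\lambda$ make this solver converge. We consider $N$ equal steps of size $h$, Lipschitz initial value problems, and a centred stationary prior on the derivative with bounded variance and length-scale.

For exponentially decaying monotone covariances and the recommended scaling $\lambda=ch$, the solver converges to the solution of the wrong equation, $u_t=\kappa f(t,u)$, with an explicit $\kappa<1$. For the uniform kernel it is consistent exactly when $\lambda/h\to\infty$. For the squared exponential kernel there is a second threshold. The solver is consistent if $\lambda/h\to\infty$ and $\lambda/h\le a(\log N)^{3/2}$, and inconsistent if $\lambda/h\ge A(\log N)^{3/2}$, where $a$ and $A$ are constants that we do not match. In particular, for every fixed length-scale it diverges on some infinitely differentiable problem.

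**Keywords:** Bayesian Numerical Analysis, Gaussian Processes, Differential Equation Models, Consistency, Szegő's Theorem.

## 1 Choosing the Length-Scale of a Probabilistic Solver

Probabilistic solvers replace a single numerical trajectory by a distribution over trajectories, which can then be carried into parameter inference. This is useful only if the distribution contracts to the exact solution as the grid is refined. We study this requirement for the initial value problem

$$u_t(t)=f(t,u(t)),\quad t\in[0,T],\qquad u(0)=u_0\in\mathbb R^P, \tag{1}$$

where $f$ is continuous, and globally Lipschitz in $u$ uniformly in $t$. The exact solution is denoted by $u^*$.

Building on Skilling (1991), Chkrebtii et al. (2014) place a Gaussian process prior on $u_t$. They alternate between sampling the next state and conditioning on the value of $f$ there. That value is assigned a mismatch variance equal to the predictive variance of the derivative. Every evaluation after the first therefore has signal-to-noise ratio one, and carries exactly half a bit of information under the model, however fine the grid. We ask what a solver restricted in this way converges to, and how the answer depends on the length-scale.

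### 1.1 Overview of Earlier Work

Theorem 8.4 of Chkrebtii et al. (2014) asserts consistency when the length-scale and the inverse prior precision are $O(h)$. Its proof sets the mismatch variances to zero. The journal version (Chkrebtii et al., 2016, Theorem 1) states its theorem only for zero mismatch, while continuing to recommend positive mismatch and $\lambda\propto h$. In the accompanying discussion, Briol et al. (2016) ask how a compactly supported covariance affects convergence. Later convergence theory concerns other algorithms: randomised classical integrators (Conrad et al., 2017), filters with Gauss–Markov priors (Kersting et al., 2020), and maximum a posteriori estimates (Tronarp et al., 2021). Schober et al. (2014) observe that a squared exponential prior with finite length-scale does not reproduce Euler's method.

Two phenomena in approximation theory are close to our results. Kernels whose width is proportional to the mesh leave a saturation error (Maz'ya and Schmidt, 1996; Baxter and Brummelhuis, 2019). Gaussian kernel interpolation and quadrature on equally spaced points suffer from a Runge phenomenon (Platte, 2011; Karvonen et al., 2019), and Karvonen and Oates (2026) analyse the very small conditional variances of this kernel. In these works the nugget is absent or is chosen by the user. Here it is generated by a nonlinear recursion, and it is this recursion that determines both thresholds.

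### 1.2 Contributions of the Paper

All results concern equally spaced grids and the priors of Section 2. We first identify the limit of the solver when $\lambda/h$ converges to a finite value. It solves (1) with a slowed clock, so the 2014 consistency theorem fails as stated.

We then treat the two kernels of the original paper. For the uniform kernel we give a necessary and sufficient condition for consistency. For the squared exponential kernel we show that the consistent length-scales are, up to the constant in the upper limit,

$$h\ \ll\ \lambda\ \lesssim\ h\,(\log 1/h)^{3/2}.$$

Far above this window, the worst-case error over smooth linear equations grows faster than any power of $1/h$, provided that the prior variance is at least polynomial in $h$. This happens even when the exact solution equals the prior mean.

### 1.3 Structure of the Paper

Section 2 defines the solver. Section 3 describes the limiting equation and its effect on inference. Section 4 gives the consistent length-scales, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

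## 2 Probabilistic Integration on an Equally Spaced Grid

Let $h=T/N$ and $s_j=jh$. A priori, the components of $u_t$ are independent centred Gaussian processes with covariance $\tau^2k\{(t-t')/\lambda\}$, and $u(t)=u_0+\int_0^tu_t$. We assume that $k$ is continuous, even, positive definite and non-increasing on $[0,\infty)$, with

$$k(0)=1,\qquad 0\le k(z)\le C_ke^{-|z|/C_k}$$

for some constant $C_k$. The two kernels of Chkrebtii et al. (2014) give

$$k(z)=e^{-z^2/4}\ \ \text{(squared exponential)},\qquad k(z)=(1-|z|/2)_+\ \ \text{(uniform)},$$

with $\tau^2$ proportional to $\lambda/\alpha$, where $\alpha$ is their prior precision. The positive numbers $\lambda$ and $\tau$ may depend on $N$, and are assumed bounded. We write $c=\lambda/h$, so that $c=O(N)$.

**Algorithm 1** (Chkrebtii et al., 2014).

1. Set $U_0=u_0$ and $\mathrm f_0=f(0,u_0)$, and give $\mathrm f_0$ mismatch variance zero.
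2. For $n=0,\dots,N$, condition the prior on $\mathrm f_0,\dots,\mathrm f_n$. These are treated as observations of $u_t(s_0),\dots,u_t(s_n)$, with independent Gaussian errors having the assigned mismatch variances. Let $m^n$ and $C^n$ be the resulting mean and covariance of the state, and $C_t^n$ the covariance of the derivative.
3. If $n<N$, draw $U_{n+1}\sim\mathcal N\{m^n(s_{n+1}),C^n(s_{n+1},s_{n+1})\}$ and set $\mathrm f_{n+1}=f(s_{n+1},U_{n+1})$. Give it mismatch variance $C^n_t(s_{n+1},s_{n+1})$, and return to step 2.
4. Return $u^N\sim\mathcal{GP}(m^N,C^N)$.

We call the solver *consistent* if $\sup_t\mathrm E|u^N(t)-u^*(t)|^2\to0$ as $N\to\infty$, for every problem (1). Wherever we prove inconsistency, convergence in $L^1$ fails too.

## 3 The Equation Solved When the Length-Scale Is Proportional to the Step

Put $r(x)=k(x/c)$, and let $S(\omega)=\sum_{j\in\mathbb Z}r(j)e^{\mathrm ij\omega}\ge0$ be the spectral density of the prior on the grid. Define $\sigma^2=\sigma^2(c)>0$ and $\kappa=\kappa(c)$ by

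$$\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{S(\omega)}{\sigma^2}\Big)\,\mathrm d\omega=\log2,\qquad \kappa=\frac{\int_{\mathbb R}r}{S(0)+\sigma^2}. \tag{2}$$

The first equation says that observations with noise variance $\sigma^2$ carry half a bit per step. Its left side decreases strictly from $\infty$ to $0$, so the solution is unique, and $\sigma^2\le1$ by Jensen's inequality. For $c=0$ we set $S\equiv1$, $\sigma^2=1$ and $\kappa=0$.

**Theorem 1 (Limiting equation).** *The function $\kappa$ is continuous on $[0,\infty)$, and $0\le\kappa<1$. If $\lambda/h\to c_*\in[0,\infty)$, then*

$$\sup_{t\in[0,T]}\mathrm E|u^N(t)-y(t)|^2\to0,\qquad\text{where}\quad y_t=\kappa(c_*)f(t,y),\quad y(0)=u_0 .$$

The limit does not depend on the prior precision. With $\lambda=2h$ and $\alpha^{-1}=h^3$, the prior variances of the state and the derivative are $O(h^4)$. Conditions (23) and (24) of Chkrebtii et al. (2014) then hold, and $u_t=1$ is a counterexample to their Theorem 8.4. The mismatch variances do tend to zero, but they cannot be neglected, because they equal the variances to which they are added.

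### 3.1 Size of the Effect

For the uniform kernel with the suggested one-step value $c=1/2$, we have $S\equiv1$ and $\kappa=1/2$. For $c=1$, equation (2) gives $\sigma^2=(2+\sqrt2)/4$ and $\kappa=8/(10+\sqrt2)\approx0.70$. For the squared exponential kernel with $c=2$, the value used in the Lorenz example of the original paper, $\kappa\approx0.96$.

**Proposition 2 (Lag of the squared exponential solver).** *For the squared exponential kernel, as $c\to\infty$,*

$$1-\kappa(c)\ \sim\ \frac{\sigma^2(c)}{2\sqrt\pi\,c}\ \sim\ \exp\Big\{-\big(\tfrac32\pi c\log2\big)^{2/3}\Big\}.$$

The ordinary saturation error, $1-\int r/S(0)$, is only of order $e^{-4\pi^2c^2}$. Thus the lag is almost entirely due to the mismatch rule. For fixed $c>0$ it is easily removed: by Theorem 1, running Algorithm 1 on $f/\kappa(c)$ is consistent for (1).

### 3.2 Consequences for the Inverse Problem

Suppose that $f(t,u,\theta)$ is linear in a vector of rates $\theta$, and satisfies the assumptions of (1) for each $\theta$. Let $\pi$ be a proper prior. Let $\mathcal L(u)$ be a likelihood that is a bounded, positive, continuous function of the states at finitely many times.

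If $\lambda/h\to c_*<\infty$, Theorem 1 gives $\mathrm E\,\mathcal L\{u^N(\cdot,\theta)\}\to\mathcal L\{u^*(\cdot,\kappa\theta)\}$ for each $\theta$, where $\kappa=\kappa(c_*)$. By dominated convergence, the posterior for $\theta$ converges in total variation to the distribution proportional to

$$\mathcal L\{u^*(\cdot,\kappa\theta)\}\,\pi(\mathrm d\theta).$$

The data therefore inform $\kappa\theta$ rather than $\theta$. Chkrebtii et al. (2014) report a nonlinear posterior dependence between $\lambda$ and several reaction rates in their JAK-STAT model. That delay equation lies outside our assumptions, but confounding with $\kappa(\lambda/h)$ is a candidate explanation.

## 4 Length-Scales That Give Consistency

Applying Theorem 1 to $u_t=1$ along subsequences shows that $\lambda/h\to\infty$ is necessary for consistency. Whether it is sufficient depends on the kernel.

### 4.1 The Uniform Kernel

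**Theorem 3 (Uniform kernel).** *With the uniform kernel, Algorithm 1 is consistent if and only if $\lambda/h\to\infty$. In that case, if $t\mapsto f(t,u^*(t))$ is Lipschitz, then*

$$\sup_t\mathrm E|u^N(t)-u^*(t)|^2=O(h^2/\lambda^2).$$

In particular, a fixed length-scale gives at least first order convergence on such problems.

### 4.2 The Squared Exponential Kernel

**Theorem 4 (Window of consistency).** *Use the squared exponential kernel.*

*(a) There is a constant $a>0$ such that Algorithm 1 is consistent whenever $\lambda/h\to\infty$ and $\lambda/h\le a(\log N)^{3/2}$ for all large $N$.*

*(b) For each integer $p\ge0$ there is a constant $A_p$ with the following property. If*

$$\limsup_{N\to\infty}\frac{\lambda/h}{(\log N)^{3/2}}>A_p,$$

*then there is $\varphi\in C^p[0,T]$ such that, for the problem $u_t=\varphi(t)$,*

$$\limsup_{N\to\infty}|m^N(T)-u^*(T)|=\infty .$$

*If the first upper limit is infinite, as it is for fixed $\lambda$, then $\varphi$ can be taken in $C^\infty[0,T]$.*

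The mechanism is as follows. At half a bit per step, the mismatch variances need about $c^{4/3}$ steps to fall to their equilibrium level. The early evaluations are then regarded as so unreliable that the solver almost discards them. It reconstructs that part of the trajectory by extrapolating backwards from later evaluations. The extrapolation amplifies errors by a factor exponential in $c^{2/3}$, which overtakes powers of $1/h$ when $c$ is of order $(\log 1/h)^{3/2}$.

One might attribute (b) to the solution being less smooth than the prior expects. The next result shows that the instability remains when the solution is the prior mean itself.

**Theorem 5 (Instability at the zero solution).** *Use the squared exponential kernel. Suppose that $(\lambda/h)/(\log N)^{3/2}\to\infty$ and that $\tau\ge N^{-q}$ for some fixed $q$. Apply Algorithm 1 to the scalar problem $u_t=\eta(t)u$, $u(0)=0$. For every $p$, the quantity*

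$$\sup_{\|\eta\|_{C^p[0,T]}\le1}\mathrm E\,u^N(T)^2$$

*tends to infinity faster than any power of $N$.*

## 5 Discussion

Two natural ways of tuning the solver are to fix the number of steps per length-scale and to fix the length-scale itself. With the squared exponential kernel both are inconsistent, for different reasons. A choice such as $\lambda=h\log N$ lies between them and is consistent. The uniform kernel has no upper threshold among bounded length-scales.

Our results concern equal steps and the mismatch rule of Algorithm 1. They do not address the zero-mismatch theorem of the journal version. We determine the order of the upper threshold but not its constant. The coefficient that realises the growth in Theorem 5 may depend on $N$, and we have not settled whether a constant coefficient can do so.

## 6 Appendix

### 6.1 The Solver as a Quadrature Rule

We measure time in steps. Let $g$ be a centred stationary Gaussian process with covariance $r$, and let $G(x)=\int_0^xg$. Define $Y_j=g(j)+\varepsilon_j$, where the $\varepsilon_j$ are independent centred Gaussian errors with variances

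$$v_0=0,\qquad v_j=\operatorname{Var}\{g(j)\mid Y_{0:j-1}\}\quad(j\ge1).$$

The mismatch variances of Algorithm 1 are $\tau^2v_j$. Write

$$\mathrm E\{G(x)\mid Y_{0:n}\}=\sum_{j=0}^nW_j^n(x)Y_j,\qquad V^n(x)=\operatorname{Var}\{G(x)\mid Y_{0:n}\}.$$

These quantities do not depend on $f$ or $\tau$, and

$$m^n(hx)=u_0+h\sum_jW^n_j(x)\,\mathrm f_j,\qquad C^n(hx,hx)=\tau^2h^2V^n(x).$$

Call $(n,x)$ *admissible* if $0\le n\le N$ and $0\le x\le\min(n+1,N)$. We abbreviate to $W$ and $V$. For indices $0\le i,j\le n$, put $K=(r(i-j))$, $\Lambda=\operatorname{diag}(v_j)$ and $b_j=\mathbb 1\{j<x\}$.

We use three elementary facts. First, orthogonality of the residual $G(x)-\sum W_jY_j$ to the observations gives

$$\operatorname{Var}\Big\{G(x)-\sum b_jY_j\Big\}=V+(W-b)^\top(K+\Lambda)(W-b). \tag{3}$$

The variance $V$ of that residual includes the contribution of the errors, so $V\ge\sum W_j^2v_j$.

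Second, let $Z$ be a Gaussian variable in the closed linear span of $g$, or of a process generating $g$, and let $\psi(y)=\operatorname{Cov}\{g(y),Z\}$. Taking the covariance of the residual with $Z$ gives

$$\Big|\int_0^x\psi-\sum W_j\psi(j)\Big|\le(V\operatorname{Var}Z)^{1/2}. \tag{4}$$

Third, if $g$ is observed at distinct integers with error variances at least $m>0$, then

$$\operatorname{Var}(Z\mid\text{observations})\ge\frac{\operatorname{Var}Z}{1+S(0)/m}. \tag{5}$$

To see this, reduce all the error variances to $m$. Split $Z$ into a linear combination of the observed values of $g$ and an independent remainder. The covariance matrix $K'$ of those values has norm at most $\max S=S(0)$, so their posterior covariance satisfies $K'(I+K'/m)^{-1}\succeq K'/(1+S(0)/m)$. The same proof applies when both variances in (5) are also conditioned on $g(0)$.

**Lemma 6.1 (Error propagation).** *Let $y:[0,T]\to\mathbb R^P$ satisfy $y(0)=u_0$. Suppose that, for all admissible pairs,*

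$$h\|W\|^2\le C_1,\qquad \tau^2h^2V\le\delta^2,\qquad\Big|y(hx)-u_0-h\sum W_jf(s_j,y(s_j))\Big|\le\delta .$$

*Then $\sup_t\mathrm E|u^N(t)-y(t)|^2\le C\delta^2$, where $C$ depends only on $C_1$, $T$, $P$ and the Lipschitz constant $L$ of $f$.*

*Proof.* Put $e_j=\mathrm E|U_j-y(s_j)|^2$, so that $e_0=0$. By the Cauchy–Schwarz inequality, a draw from the $n$th posterior at time $hx$ has mean square distance from $y(hx)$ at most

$$(P+2)\delta^2+2L^2C_1h\sum_{j\le n}e_j .$$

Taking $x=n+1$ and applying the discrete Grönwall inequality gives $e_j\le C\delta^2$. Taking $n=N$ completes the proof. □

### 6.2 Properties of the Mismatch Variances

In this subsection and Lemma 6.3, $C$ denotes constants depending only on $k$. We write $B$ for any bound of the form $C\{(1+c)/\sigma\}^C$.

The decay of $k$ gives $S(0)\le C(1+c)$. By Bochner's theorem and Fatou's lemma, $\liminf_{z\to0}\{1-k(z)\}/z^2>0$. Together with monotonicity, this gives

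$$1-r(j)^2\ge C^{-1}(1+c)^{-2}\qquad(j\ge1).$$

We use two classical results. Let $w$ be a real, even, smooth, $2\pi$-periodic function with Fourier coefficients $\hat w_j$.

- *Kolmogorov's formula* (Brockwell and Davis, 1991, Section 5.8). A stationary sequence whose covariances are the Fourier coefficients of $e^w$ has one-step prediction variance $e^{\hat w_0}$, given its infinite past.
- *The strong Szegő theorem* (Simon, 2005, Chapter 6). The determinant $D_n$ of the $n\times n$ covariance matrix of that sequence satisfies $D_ne^{-n\hat w_0}\to\exp\sum_{j\ge1}j|\hat w_j|^2$.

The convergence is increasing, because $D_{n+1}/D_n$ is a prediction variance given a finite past.

We compare $v_j$ with a sequence whose first observation is also noisy. Let $\bar v_0=1$, and let $\bar Y_j$ be $g(j)$ observed with error variance $\bar v_j=\operatorname{Var}\{g(j)\mid\bar Y_{0:j-1}\}$. Let $K_n$ and $\bar\Lambda_n$ be the covariance and error matrices for the indices $0,\dots,n-1$. Part (ii) below is an instance of the information gain identity used by Srinivas et al. (2010).

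**Lemma 6.2 (Half a bit per step).**

1. *We have $\sigma^2\le\bar v_{j+1}\le\bar v_j\le1$, and $0<v_j\le\bar v_j$ for $j\ge1$.*
2. *We have $\det(I+\bar\Lambda_n^{-1}K_n)=2^n$.*
3. *For $1\le j\le n$, we have $v_j\ge C^{-1}(1+c)^{-4}\bar v_n^2$.*
4. *We have $\sum_{j\ge0}|v_j-\sigma^2|\le B$.*

*Proof.* (i) Conditional variances increase when observations are removed or made noisier. Induction gives $v_j\le\bar v_j$, and (5) gives $v_j>0$.

Suppose that $\bar v_0\ge\dots\ge\bar v_j$. In the definition of $\bar v_{j+1}$, discard $\bar Y_0$ and raise the error variance at each $i\ge1$ to $\bar v_{i-1}$. By stationarity the result is $\bar v_j$. Hence $\bar v_{j+1}\le\bar v_j$.

By (2) and Kolmogorov's formula, the sequence $g(j)$ plus white noise of variance $\sigma^2$ has prediction variance $2\sigma^2$. So $g(j)$ itself has prediction variance $\sigma^2$, given the infinite noisy past. Induction now gives $\bar v_j\ge\sigma^2$.

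(ii) We have $\det(K_n+\bar\Lambda_n)=\prod_{j<n}\operatorname{Var}(\bar Y_j\mid\bar Y_{0:j-1})=\prod_{j<n}2\bar v_j$.

(iii) Let $K^\circ$ be the covariance of $g(1),\dots,g(n)$ given $g(0)$. Let $P_1$ and $P_2$ be the diagonal matrices with entries $1/v_j$ and $1/\bar v_j$, for $1\le j\le n$. As in (ii), $\det(I+P_1K^\circ)=2^n$.

Put $H=1+S(0)/\bar v_n$. Compute the covariance determinant of $(g(0),\bar Y_{0:n})$ by conditioning first on $g(0)$, and then instead first on $\bar Y_{0:n}$. Comparing the results and using (5), we obtain

$$\det(I+P_2K^\circ)=2^{n+1}\operatorname{Var}\{g(0)\mid\bar Y_{0:n}\}\ge2^{n+1}/H .$$

The posterior covariance $\Sigma=K^\circ(I+P_2K^\circ)^{-1}$ satisfies $\Sigma_{jj}\ge\{1-r(j)^2\}/H$, again by (5). Since $P_1\succeq P_2$,

$$\frac H2\ge\frac{\det(I+P_1K^\circ)}{\det(I+P_2K^\circ)}=\det\{I+(P_1-P_2)\Sigma\}\ge\operatorname{tr}\{(P_1-P_2)\Sigma\}.$$

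Therefore

$$\sum_{j=1}^n\Big(\frac1{v_j}-\frac1{\bar v_j}\Big)\le\frac{C(1+c)^4}{\bar v_n^2}. \tag{6}$$

Each term is non-negative, and (iii) follows.

(iv) For $0<s\le s'\le1$ we have $s'-s\le1/s-1/s'$. Thus (6) gives $\sum_{j\ge1}(\bar v_j-v_j)\le B$, and it remains to bound $\sum(\bar v_j-\sigma^2)$.

Take $w=\log(1+S/\sigma^2)$, so that $\hat w_0=\log2$ and $|w'|\le|S'|/\sigma^2$. The strong Szegő theorem and Parseval's identity give

$$\log\det(I+K_n/\sigma^2)-n\log2\le\sum_{j\ge1}j|\hat w_j|^2\le\sigma^{-4}\sum_{j\in\mathbb Z}j^2r(j)^2\le B .$$

As a function of a non-negative diagonal precision matrix $P_0$, the quantity $\log\det(I+P_0K_n)$ is concave. Its partial derivatives are the posterior variances of the $g(j)$. At $P_0=\sigma^{-2}I$ these are at least $1/\{1+S(0)/\sigma^2\}$, by (5). By concavity and (ii), the left side of the last display is therefore at least

$$\frac{1}{1+S(0)/\sigma^2}\sum_{j<n}\Big(\frac1{\sigma^2}-\frac1{\bar v_j}\Big).$$

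Hence $\sum_j(\bar v_j-\sigma^2)\le B$. □

### 6.3 Convergence to the Limiting Equation

**Lemma 6.3 (Weights).** *We have $\kappa<1$, and $\|W-\kappa b\|^2\le B$ for all admissible pairs.*

*Proof.* The continuous periodic function $\sum_jr(\cdot+j)$ has non-negative Fourier coefficients. Its value $S(0)$ at zero is therefore at least its mean $\int r$. This gives $\kappa<1$.

Let $m=\inf_{j\ge1}v_j$, which is at least $1/B$ by Lemma 6.2. For any vector $z$,

$$z_0^2=\operatorname{Var}\{z_0g(0)\}\le2z^\top Kz+2S(0)\sum_{j\ge1}z_j^2 .$$

It follows that $K+\Lambda\succeq m\{2S(0)+1\}^{-1}I$.

The weights solve $(K+\Lambda)W=q$, where $q_j=\int_0^xr(y-j)\,\mathrm dy$. By (2), the $j$th entry of $(K+\Lambda)(W-\kappa b)$ is

$$\Big[q_j-b_j\int_{\mathbb R}r\Big]-\kappa\big[(Kb)_j-b_jS(0)\big]+\kappa b_j(\sigma^2-v_j).$$

Each square bracket involves only values of $r$ at distance at least $d_j=\min(j,|x-j|)$ from the origin. It is therefore at most $C(1+c)\exp[-d_j/\{C(1+c)\}]$ in absolute value, and the squares of these bounds sum to at most $C(1+c)^3$. The squares of the last terms sum to at most $B$, by Lemma 6.2(iv). The lower bound on $K+\Lambda$ completes the proof. □

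**Lemma 6.4 (Convergence criterion).** *Let $B$ be the bound in Lemma 6.3. Suppose that $hB\to0$, $\lambda\to0$ and $\kappa(c)\to\kappa_*$. Then $\sup_t\mathrm E|u^N(t)-y(t)|^2\to0$, where $y_t=\kappa_*f(t,y)$ and $y(0)=u_0$.*

*Proof.* By Lemma 6.3, $h\|W\|^2$ is bounded. Also, uniformly over admissible pairs,

$$h\sum_j|W_j-\kappa_*b_j|\le\{(T+h)hB\}^{1/2}+(T+h)|\kappa-\kappa_*|\to0 .$$

The Riemann sums $h\sum b_jf(s_j,y(s_j))$ approximate $\int_0^{hx}f(t,y(t))\,\mathrm dt$ uniformly, because the integrand is continuous. Finally,

$$h^2V\le h^2\operatorname{Var}G(x)\le h^2N\int r=T\lambda\int k\to0.$$

Lemma 6.1 now applies with $\delta\to0$. □

*Proof of Theorem 1.* By dominated convergence, $S$ depends continuously on $c\in[0,\infty)$, uniformly in $\omega$. The left side of (2) is strictly decreasing in $\sigma^2$, so $\sigma^2$ and $\kappa$ are continuous. Hence $B$ stays bounded when $c\to c_*$, and Lemma 6.4 applies. □

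*Proof of Proposition 2.* By Poisson summation, for $c\ge1$ and $|\omega|\le\pi$,

$$S(\omega)=2\sqrt\pi\,c\,\{e^{-c^2\omega^2}+O(e^{-\pi^2c^2})\},$$

where the error term is non-negative. Write $\sigma^2=2\sqrt\pi\,c\,e^{-\ell}$. Then $\ell\to\infty$, because $\sigma^2\le1$. Equation (2) becomes

$$\int_{-\pi c}^{\pi c}\log\{1+e^{\ell-y^2}+O(e^{\ell-\pi^2c^2})\}\,\mathrm dy=2\pi c\log2 .$$

The integrand is at least $3\ell/4$ when $|y|\le\sqrt\ell/2$, so $\ell=O(c^{2/3})$. We may therefore drop the error term and extend the integral to $\mathbb R$, at a cost of $o(1)$. Moreover,

$$\int_{\mathbb R}\log(1+e^{\ell-y^2})\,\mathrm dy=\tfrac43\ell^{3/2}+\int_{\mathbb R}\log(1+e^{-|\ell-y^2|})\,\mathrm dy=\tfrac43\ell^{3/2}+o(1).$$

Thus $\ell=(\tfrac32\pi c\log2)^{2/3}+o(1)$. Since $\int r=2\sqrt\pi\,c$, we obtain $1-\kappa\sim e^{-\ell}$. □

*Proof of Theorem 4(a).* By Proposition 2, $\kappa\to1$ and $\log B=O(c^{2/3})$. For sufficiently small $a$, the assumption gives $B=O(N^{1/2})$. Also $\lambda=ch\to0$. Apply Lemma 6.4. □

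### 6.4 Consistency for the Uniform Kernel

*Proof of Theorem 3.* Necessity follows from Theorem 1. For sufficiency we may assume $c\ge1$. Represent the prior as

$$g(y)=(2c)^{-1/2}\{\beta(y+c)-\beta(y-c)\},$$

where $\beta$ is a two-sided Brownian motion.

The increment of $\beta$ on $(j-1+c,j+c)$ is independent of $Y_{0:j-1}$, so $v_j\ge1/(2c)$ for $j\ge1$. The increment on $(-c,1-c)$ enters $g(0)$ and no $g(j)$ with $j\ge1$. These two facts give $K+\Lambda\succeq I/(2c)$.

Next, $\operatorname{Var}\{g(j+1)-g(j)\}=1/c$ and $\operatorname{Var}\{g(j)\mid Y_{0:j}\}=v_j/2$. Hence $v_{j+1}^{1/2}\le c^{-1/2}+(v_j/2)^{1/2}$, and induction gives $v_j\le12/c$.

Let $X=\lceil x\rceil$. Each of the two integrals $\int_0^X\{\beta(y\pm c)-\beta(\lfloor y\rfloor\pm c)\}\,\mathrm dy$ has variance $X/3$, and $\int_x^Xg$ has variance at most one. The left side of (3) is therefore $O(N/c+1)$, which is $O(N/c)$. Consequently

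$$V=O(N/c),\qquad\|W-b\|^2=O(N),\qquad h\|W\|^2=O(1).$$

Now let $\varphi$ be a scalar Lipschitz function on $[0,T]$, and put $\psi(y)=\varphi(hy)$. Define $\zeta=\psi(0)/(2c)$ on $[-c,c)$, and extend it by $\zeta(y+c)=\zeta(y-c)+\psi'(y)$ for $0\le y\le N$. Then $\psi(y)=\int_{y-c}^{y+c}\zeta$, and

$$|\zeta|\le\frac{|\varphi(0)|}{2c}+\Big(\frac N{2c}+1\Big)h\operatorname{Lip}(\varphi)=O(1/c).$$

The variable $Z=(2c)^{1/2}\int_{-c}^{N+c}\zeta\,\mathrm d\beta$ satisfies $\operatorname{Cov}\{g(y),Z\}=\psi(y)$ and $\operatorname{Var}Z=O(N/c)$. By (4),

$$\Big|\int_0^{hx}\varphi-h\sum W_j\varphi(s_j)\Big|=O(hN/c)=O(1/c).$$

Since $h\sum|W_j|$ is bounded, uniform approximation shows that this error tends to zero for every continuous $\varphi$. Finally, $h^2V=O(h/c)=O(c^{-2})$, because $\lambda$ is bounded. Take $\varphi$ to be each component of $f(\cdot,u^*(\cdot))$, and apply Lemma 6.1 with $y=u^*$. □

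### 6.5 Instability for the Squared Exponential Kernel

From now on $r(x)=\exp\{-x^2/(4c^2)\}$, with $c\ge2$. For $n\ge1$ put

$$M=M_n=\min(c^{2/3},\sqrt n),\qquad\rho=\rho_n=\log(ec^2/M^3)\ge1 .$$

The constants in the next two lemmas are absolute. The first lemma shows that the early evaluations are far noisier than the eventual posterior.

**Lemma 6.5 (Early and late variances).**

1. *If $d$ is a positive integer with $d^3\le c^2$, then*
$$v_j\ge C^{-1}c^{-4}\exp\{-8d\log(ec^2/d^3)\}\qquad(1\le j\le d^2).$$
2. *There is $\gamma\in(0,1)$ such that, if $M$ is sufficiently large, then*
$$\operatorname{Var}\{g(y)\mid Y_{0:n}\}\le e^{-\gamma M}\qquad(0\le y\le n+1).$$

*Proof.* (i) Apply Lemma 6.2(ii) to $2d^2$ points. The determinant is the sum of the principal minors of $\bar\Lambda^{-1}K$, all of which are non-negative. Keep only the minor on the $d$ indices $d^2,d^2+d,\dots,2d^2-d$, where $\bar v_j\le\bar v_{d^2}$. With $z=\exp\{-d^2/(4c^2)\}$, Vandermonde's formula gives

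$$4^{d^2}\ge\bar v_{d^2}^{-d}\det\big(z^{(i-j)^2}\big)_{i,j=1}^d=\bar v_{d^2}^{-d}\prod_{l=1}^{d-1}(1-z^{2l})^{d-l}.$$

Since $d^3\le c^2$, we have $1-z^{2l}\ge ld^2/(4c^2)$. Using $i!\ge d^ie^{-d}$, the product is at least

$$\prod_{i=1}^{d-1}i!\Big(\frac{d^2}{4c^2}\Big)^i\ge e^{-d^2}\Big(\frac{d^3}{4c^2}\Big)^{d^2/2}.$$

Hence $\log(1/\bar v_{d^2})\le4d\log(ec^2/d^3)$. Now apply Lemma 6.2(iii).

(ii) The $D$th derivative of $g$ has variance $(2D-1)!!/(2c^2)^D\le D!/c^{2D}$. A divided difference of order $D$ is an average of values of $g^{(D)}/D!$. So if $g$ is interpolated by a polynomial of degree less than $D$, at $D$ nodes within distance $\ell$ of $y$, then

$$\operatorname{Var}(\text{remainder at }y)\le\frac{\ell^{2D}}{c^{2D}D!}\le\Big(\frac{e\ell^2}{c^2D}\Big)^D. \tag{7}$$

We first show that

$$\bar v_m\le e^{-\sqrt m/20}\quad\text{for all sufficiently large }m\text{ with }m\le c^{4/3}. \tag{8}$$

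Take $D=\lceil e^2\sqrt m\rceil$. On vectors that annihilate polynomials of degree less than $D$, the quadratic form of $K_m$ equals that of the interpolation remainder. By (7), the covariance matrix of the remainder on $0,\dots,m-1$ has trace at most $me^{-D}$. Thus all but $D$ eigenvalues of $K_m$ are at most $me^{-D}$, and the others are at most $m$. If (8) failed, Lemma 6.2(i) and (ii) would give

$$m\log2\le\log\det(I+K_m/\bar v_m)\le D\log(1+me^{\sqrt m/20})+m^2e^{\sqrt m/20-D}=\Big\{\frac{e^2}{20}+o(1)\Big\}m .$$

This is impossible for large $m$, since $e^2/20<\log2$.

Now fix $\delta\in(0,1/2)$ with $2560\,e^2\delta^{3/2}\le1$. Set

$$m=\lfloor\delta M^2\rfloor,\qquad D=\lfloor\sqrt m/320\rfloor,\qquad\Delta=\lfloor m/D\rfloor .$$

For each $y\in[0,n+1]$ there are $D$ integer nodes in $[m,n]$, with spacing $\Delta$, all within $2m$ of $y$. If $y\le2m$, choose them in $[m,2m]$. Otherwise, choose them in the interval of length $m$ ending at $\min(\lfloor y\rfloor,n)$. The absolute values at $y$ of the Lagrange basis polynomials sum to at most

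$$\frac{(4m/\Delta)^{D-1}}{(D-1)!}\le\frac{(8D)^{D-1}}{(D-1)!}\le e^{4D}.$$

Estimate $g(y)$ by interpolating the observations $Y_j$ at these nodes. Their error variances are at most $\bar v_m$. By (7) and the choice of $\delta$, the remainder has variance at most $e^{-D}$. By (8), the estimator therefore has mean square error at most

$$e^{-D}+e^{8D-\sqrt m/20}\le e^{-D}+e^{-\sqrt m/40}.$$

This is at most $e^{-\gamma M}$ for a suitable $\gamma$ and all large $M$. □

**Lemma 6.6 (Growth of the weights).** *There are constants $A_*,\gamma_1>0$ such that, if $M\ge A_*\log(cn)$ and $x\in\{n,n+1\}$, then*

$$\sum_{j=1}^n|W^n_j(x)|\ge\frac1{8n}\exp(\gamma_1M/\rho^3).$$

*Proof.* Fix $\epsilon\in(0,\gamma/8]$ with $8\epsilon\{4+3\log(2/\epsilon)\}\le\gamma/2$, and put $d=\lfloor\epsilon M/\rho\rfloor$. We have $\rho\le4\log(cn)$. So, for large $A_*$, the number $M$ is large and $d\ge\epsilon M/(2\rho)$. It follows that

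$$8d\log(ec^2/d^3)\le8d\{\rho+3\log(2\rho/\epsilon)\}\le\gamma M/2 .$$

Lemma 6.5(ii) gives $V\le(n+1)^2e^{-\gamma M}$. Since $W_j^2v_j\le V$, Lemma 6.5(i) shows that the early weights are negligible:

$$|W_j|\le Cnc^2e^{-\gamma M/4}\qquad(1\le j\le d^2). \tag{9}$$

We test the quadrature rule on a function concentrated on those early steps, namely

$$\psi(y)=y\Big(1-\frac y{2M^2}\Big)^{2d}r(y).$$

This function vanishes at zero, is non-negative for $y\ge0$, and is at least $y/2$ on $[0,1]$. Hence $\int_0^x\psi\ge1/4$.

Expanding the covariance shows that we may represent $g$ as

$$g(y)=\sum_{l\ge0}\xi_l\,\frac{r(y)\,y^l}{(\sqrt2c)^l\sqrt{l!}},$$

with independent standard normal $\xi_l$. Therefore $\psi(y)=\operatorname{Cov}\{g(y),Z\}$ for a finite linear combination $Z$ of the $\xi_l$. Using $(l+1)!\le M^l$ for $l\le2d$, we find

$$(\operatorname{Var}Z)^{1/2}\le\sum_{l=0}^{2d}\binom{2d}l\frac{(\sqrt2c)^{l+1}\sqrt{(l+1)!}}{(2M^2)^l}\le\sqrt2c\,(1+c/M^{3/2})^{2d}\le\sqrt2c\,e^{2\rho d}\le\sqrt2c\,e^{\gamma M/4}.$$

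By (4), the quadrature error for $\psi$ is at most $Cnc\,e^{-\gamma M/4}$. By (9), the indices $j\le d^2$ contribute at most $Cn^3c^2e^{-\gamma M/4}$ to $\sum W_j\psi(j)$ in absolute value. For large $A_*$, each of these bounds is at most $1/16$. Therefore

$$\sum_{d^2<j\le n}|W_j|\,\psi(j)\ge1/8 .$$

It remains to bound $\psi(j)$ in this range. If $j\le2M^2$, then $\psi(j)\le ne^{-d^3/M^2}$. If $j=2M^2z$ with $z>1$, then $M^2<n$, so $M^3=c^2$ and $r(j)=e^{-Mz^2}$. In that case

$$\psi(j)\le ne^{2dz-Mz^2}\le ne^{-M/2}\le ne^{-d^3/M^2}.$$

Since $d^3/M^2\ge\epsilon^3M/(8\rho^3)$, the lemma holds with $\gamma_1=\epsilon^3/8$. □

Fix a smooth function $\chi$ supported in $(-1/2,1/2)$, with $\chi(0)=1$. For each $p$ there is $c_p>0$ such that, for $h\le1$ and any signs $\iota_j\in\{-1,1\}$,

$$\eta_\iota(t)=c_ph^p\sum_{j=0}^N\iota_j\,\chi(t/h-j)\quad\text{satisfies}\quad\|\eta_\iota\|_{C^p}\le1,\quad\eta_\iota(s_j)=c_ph^p\iota_j. \tag{10}$$

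*Proof of Theorem 4(b).* We use uniform boundedness, as in Pólya's (1933) theory of quadrature. For $u_t=\varphi(t)$, we have $m^N(T)=u_0+Q_N\varphi$, where

$$Q_N\varphi=h\sum_jW^N_j(N)\varphi(s_j).$$

By (10), the norm of $Q_N$ on $C^p[0,T]$ is at least $c_ph^{p+1}\sum_j|W_j^N(N)|$.

Consider large $N$ for which $c\ge A_p(\log N)^{3/2}$.

- If $c\le N^{3/4}$, then $M_N=c^{2/3}\ge A_p^{2/3}\log N$ and $\rho_N=1$.
- If $c>N^{3/4}$, then $M_N=\sqrt N$ and $\rho_N=O(\log N)$.

In both cases, for sufficiently large $A_p$, Lemma 6.6 gives $\sum_j|W^N_j(N)|\ge N^{p+2}$. The functionals $Q_N$ are therefore unbounded in norm on $C^p$. The Banach–Steinhaus theorem provides $\varphi\in C^p$ with $\sup_N|Q_N\varphi|=\infty$.

If the upper limit in the hypothesis is infinite, this holds for every $p$. A pointwise bounded family of continuous functionals on the Fréchet space $C^\infty[0,T]$ is bounded by a multiple of a single $C^p$ norm. Hence some $\varphi\in C^\infty$ has $\sup_N|Q_N\varphi|=\infty$. □

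*Proof of Theorem 5.* Constants may now depend on $p$, $q$, $T$ and the bound on $\lambda$. Take $\eta=\eta_\iota$ from (10), with independent uniformly distributed signs that are also independent of the solver. Put $\nu=c_ph^{p+1}$ and $e_j=\mathrm EU_j^2$, where the expectation now includes the signs.

For $i<j$, the sign $\iota_j$ is independent of $(\iota_i,U_i,U_j)$. All cross terms therefore vanish, and since $U_0=0$,

$$e_{n+1}=\tau^2h^2V^n(n+1)+\nu^2\sum_{j=1}^nW^n_j(n+1)^2e_j,\qquad\mathrm Eu^N(T)^2\ge\nu^2\sum_{j=1}^NW^N_j(N)^2e_j. \tag{11}$$

We show that the early sampling noise never dies out, and is then amplified by the final weights. Let

$$R=\frac{M_N}{\log N},\qquad d=\lceil\sqrt R\,\log N\rceil .$$

By hypothesis $R\to\infty$, so $d\le M_N$ for large $N$. Moreover,

$$\log(ec^2/d^3)\le C\log R. \tag{12}$$

Indeed, if $c\le N^{3/4}$, then $c^2/d^3\le R^{3/2}$. Otherwise $R=\sqrt N/\log N$ and $c^2=O(N^2)=O(R^5)$.

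*Early steps.* The derivative $g'(0)$ is independent of $g(0)$. For $x\ge1$ it follows that

$$\operatorname{Var}\{G(x)\mid g(0)\}\ge\frac{\operatorname{Cov}\{G(x),g'(0)\}^2}{\operatorname{Var}g'(0)}=2c^2\{1-r(x)\}^2\ge\frac1{Cc^2}.$$

Combine this with (5), Lemma 6.5(i), (12) and $\tau\ge N^{-q}$. The first term in (11) then gives

$$e_j\ge\mu:=\exp(-C\sqrt R\,\log R\,\log N)\qquad(1\le j\le d^2).$$

*Later steps.* For $d^2\le n\le N$ we have $M_n\ge\sqrt R\log N$, and $\rho_n\le C\log R$ by (12). By Lemma 6.6 and the Cauchy–Schwarz inequality, for large $N$,

$$\nu^2\sum_{j=1}^nW^n_j(n+1)^2\ge N^{-C}\exp\Big(\frac{\sqrt R\,\log N}{C\log^3R}\Big)\ge1 .$$

Induction in (11) now gives $e_j\ge\mu$ for all $1\le j\le N$.

*Output.* Apply Lemma 6.6 once more, with $n=x=N$ and $M_N=R\log N$. By (11),

$$\mathrm Eu^N(T)^2\ge\exp\Big\{\Big(\frac R{C\log^3R}-C\sqrt R\,\log R-C\Big)\log N\Big\}.$$

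The coefficient of $\log N$ tends to infinity. For each $N$, some deterministic choice of the signs attains at least this average, which proves the theorem. □
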